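\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{mechanism}{Mechanism}
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\ER}{ER}
\DeclareMathOperator{\midp}{mid}

\title{Short Proofs for Facility Location Mechanisms under Envy Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The envy ratio of a facility location is the largest utility of an agent divided by the smallest. Aziz, Guo, Lam and Zhou proved that a three-point lottery approximates this objective within $1+2/\sqrt5\approx1.8944$, and that it is the best of their $(\alpha,p)$-LRM constant mechanisms. We give a short proof of the whole theorem. Convexity reduces the upper bound to four evaluations, and the lower bound is one weighted average followed by the AM--GM inequality. We also shorten the analysis of their two learning-augmented mechanisms, $\alpha$-BIM and BAM. Their optimality theorem for $\alpha$-BIM turns out to be false as stated. We prove it for continuous mechanisms, and we determine the optimal deterministic trade-off when continuity is dropped.
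\end{abstract}

\section{Introduction}

A planner has to place one facility in an interval, using locations reported by agents who all want it nearby. Two things are asked of the planner's rule: it should be \emph{strategyproof}, so that lying never helps, and it should treat the agents about equally. Ding et al.~\cite{Ding} measured inequality by the \emph{envy ratio}, the quotient of the largest and the smallest utility. They showed that the best deterministic strategyproof approximation ratio is $2$, and left open whether randomization helps.

Aziz, Guo, Lam and Zhou~\cite{AGLZ} showed that it does. Their Theorem~4.3 states that a fixed lottery over three points has ratio $1+2/\sqrt5$, and that no lottery over $\frac12$ and a symmetric pair of points does better. The proof, which is the only one we know of, occupies Appendices~A.1 and B.1--B.3 of their paper. It identifies the worst profiles for general parameters through ten cases, and then solves a two-parameter minimax problem by calculus, in two ranges and with two auxiliary lemmas. The same paper designs mechanisms that receive a \emph{prediction} of the optimal location.

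Our main purpose is to prove this theorem without the case analysis and without calculus. The cases track which agent envies which, and whether the ratio rises or falls as an agent moves. Neither needs to be known. With one agent fixed, the envy ratio is convex in the position of the other on each side of the facility, so it is enough to test the points of the lottery and the ends of the interval.

\subsection{Our Results}

\begin{enumerate}
\item We prove the $1+2/\sqrt5$ theorem in full, including optimality within the LRM family (Theorem~\ref{thm:lrm}). The proof uses only Lemmas~\ref{lem:reduce} and~\ref{lem:convex}, so Section~\ref{sec:lrm} can be read directly after Section~\ref{sec:prelim}.

\item We prove in a few lines each the consistency and robustness guarantees of the mechanisms $\alpha$-BIM and BAM of~\cite{AGLZ} (Theorems~\ref{thm:bim} and~\ref{thm:bam}).

\item Theorem~3.3 of~\cite{AGLZ} asserts that, for $\alpha\in(1,2]$ and $\varepsilon>0$, no deterministic, anonymous and strategyproof mechanism is $(\alpha-\varepsilon)$-consistent and $(\frac{\alpha}{\alpha-1}-\varepsilon)$-robust. This cannot be proved at its stated strength, because it fails for every $\alpha\in(1,2)$. We prove it for all continuous mechanisms, using neither anonymity nor a characterization theorem (Theorem~\ref{thm:cont}). Without continuity, the best consistency at robustness $\frac{\alpha}{\alpha-1}$ is exactly $\max\{1,\frac{3\alpha}{2}-1\}$ (Theorem~\ref{thm:frontier}).
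\end{enumerate}
All proofs are self-contained. We do not revisit the error-dependent guarantee or the general randomized lower bound of~\cite{AGLZ}.

\subsection{Related Work}

\paragraph{Envy Ratio in Facility Location}
Approximate mechanism design for facility location, and the left--right--middle (LRM) lottery, go back to Procaccia and Tennenholtz~\cite{PT}. Ding et al.~\cite{Ding} proved that the midpoint of the extreme agents minimizes the envy ratio, and our Lemma~\ref{lem:ends} is the argument of their Theorem~1. Mechanisms~\ref{m:bim}, \ref{m:lrm} and~\ref{m:bam} come from~\cite{AGLZ}, as do the two test profiles in the lower bound of Theorem~\ref{thm:lrm}. That paper also reduces to two agents, moves one of them to $0$, and bounds one term by convexity in two of its cases. Lemma~\ref{lem:reduce} obtains both of those reductions from one formula. The main savings come from Lemma~\ref{lem:convex} and from the choice of weights in the lower bound, an instance of the standard averaging argument behind Yao's principle.

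\paragraph{Predictions and Characterizations}
Agrawal et al.~\cite{ABGOT} studied strategyproof facility location with a predicted optimum, and Walsh~\cite{Walsh} truncated extreme predictions to protect the minimum utility. The optimality proof for $\alpha$-BIM in~\cite{AGLZ} invokes Moulin's characterization~\cite{Moulin} to restrict attention to \emph{phantom} mechanisms, which return the median of the reports and some fixed points. However, Moulin assumes strategyproofness for \emph{all} single-peaked preferences. When preferences depend only on distance, Mass\'o and Moreno de Barreda~\cite{MM} showed that there are additional, discontinuous strategyproof rules; see also the example in~\cite[Appendix~B.6]{ALLW}. Our Mechanism~\ref{m:veto} uses a rule of this known kind.

\section{Preliminaries}\label{sec:prelim}

Fix $n\ge2$ agents with location profile $\x\in[0,1]^n$. A facility at $y\in[0,1]$ gives agent $i$ utility $u(y,x_i)=1-|y-x_i|$. Let $\midp(\x)=\frac12(\min_ix_i+\max_ix_i)$.

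\begin{definition}[Envy Ratio]
For a location $y$ and a profile $\x$, set
\[
\ER(y,\x)=\frac{\max_iu(y,x_i)}{\min_iu(y,x_i)},\qquad
\rho(y,\x)=\frac{\ER(y,\x)}{\ER(\midp(\x),\x)}.
\]
\end{definition}

A positive number divided by $0$ is $\infty$. If all agents coincide, then $\ER=\rho=1$, so such profiles can be ignored in upper bounds. Lemma~\ref{lem:reduce} will confirm that $\midp(\x)$ is optimal.

A \emph{mechanism} maps $\x$, and possibly a prediction $\hat y\in[0,1]$, to a location $y$, which may be random. It is \emph{anonymous} if it ignores the order of the reports. It is \emph{strategyproof} if no agent can raise her expected utility by misreporting, whatever the prediction and the other reports. A mechanism that ignores $\x$ has both properties. As in~\cite{AGLZ,Ding}, a lottery is evaluated by its expected envy ratio.

\begin{definition}[Approximation Ratio, Consistency, Robustness]
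The \emph{approximation ratio} of a mechanism without prediction is $\sup_{\x}\E\,\rho(y,\x)$. A mechanism with prediction is \emph{$\gamma$-consistent} if $\E\,\rho(y,\x)\le\gamma$ whenever $\hat y=\midp(\x)$, and \emph{$\beta$-robust} if $\E\,\rho(y,\x)\le\beta$ for all $\x$ and $\hat y$.
\end{definition}

The profiles that matter are $\x^t=(0,\dots,0,t)$ for $t\in[0,1]$. Their midpoints have envy ratio $1$, so
\begin{equation}\label{eq:R}
R(y,t):=\rho(y,\x^t)=\max\Big\{v(y,t),\frac1{v(y,t)}\Big\},
\qquad\text{where } v(y,t)=\frac{1-|y-t|}{1-y}.
\end{equation}

\begin{lemma}\label{lem:reduce}
Let the extreme agents of $\x$ be at $m-h$ and $m+h$, with $h>0$, and let $d=|y-m|$. Then
\begin{equation}\label{eq:main}
1\le\rho(y,\x)\le1+\frac{2\min\{d,h\}}{1-h-d},
\end{equation}
with equality on the right if the agents occupy only two locations. If $m\le\frac12$, then $\rho(y,\x)\le R(y,2m)$.
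\end{lemma}

\begin{proof}
Let $U(y)$ be the largest utility at $y$. The smallest is $1-h-d$, so
\[
\rho(y,\x)=\frac{W}{1-h-d},\qquad\text{where } W=(1-h)\frac{U(y)}{U(m)}.
\]
From $|U(y)-U(m)|\le d$ and $U(m)\ge1-h$ we get $|W-(1-h)|\le d$. This gives the left inequality, and the right one when $d\le h$. When $d>h$, use $W\le U(y)=1+h-d$ instead. With only two locations, $W=U(y)=1-|d-h|$, which gives equality.

For the last claim, note that $h\le m$ and that the right side of~\eqref{eq:main} is nondecreasing in $h$. Its value at $h=m$ is $R(y,2m)$, by the equality case.
\end{proof}

\begin{lemma}\label{lem:convex}
Let $y$ be drawn from a fixed distribution with finite support $S\subset(0,1)$, and put $G(t)=\E\,R(y,t)$. If $\midp(\x)\le\frac12$, then $\E\,\rho(y,\x)\le\max_{t\in S\cup\{1\}}G(t)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:reduce}, it suffices to maximize $G$ over $[0,1]$. For fixed $y$, the function $t\mapsto v(y,t)$ is positive and affine on each of $[0,y]$ and $[y,1]$, so $\max\{v,1/v\}$ is convex on each. Hence $G$ is convex between consecutive points of $S\cup\{0,1\}$, and attains its maximum at one of these points. We may discard $0$, since $G(0)=1\le G(1)$.
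\end{proof}

\section{Deterministic Mechanisms with Prediction}

In this section $\alpha\in[1,2]$ and $\tau=1-\frac1\alpha\in[0,\frac12]$. Thus $\alpha=\frac1{1-\tau}$ and $\frac{\alpha}{\alpha-1}=\frac1\tau$.

\begin{mechanism}[$\alpha$-Bounding Interval Mechanism, $\alpha$-BIM~\cite{AGLZ}]\label{m:bim}
Return the point of $[\tau,1-\tau]$ nearest to $\hat y$.
\end{mechanism}

\begin{theorem}[{\cite[Theorem~3.2]{AGLZ}}]\label{thm:bim}
The mechanism $\alpha$-BIM is anonymous, strategyproof, $\alpha$-consistent and $\frac{\alpha}{\alpha-1}$-robust. Both bounds are attained.
\end{theorem}

\begin{proof}
The mechanism ignores $\x$. For both bounds we use that $\rho\le\ER\le1/\min_iu(y,x_i)$.

\textbf{(Consistency).} If the output is not $\hat y=\midp(\x)$, then by symmetry we may assume that it is $\tau>\midp(\x)$. The farthest agent is then the leftmost one, whose utility is at least $1-\tau$. The profile $\x^\tau$ attains the bound.

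\textbf{(Robustness).} A point of $[\tau,1-\tau]$ gives everyone utility at least $\tau$. The profile $\x^{1-\tau}$ with $\hat y=1$ attains the bound.
\end{proof}

Both lower bounds in this section start from the profile $\x^1=(0,\dots,0,1)$.

\begin{lemma}\label{lem:ends}
If $f$ is deterministic, strategyproof and $\beta$-robust, then $\frac1\beta\le f(\x^1,\hat y)\le1-\frac1\beta$ for every $\hat y$. In particular, $\beta\ge2$.
\end{lemma}

\begin{proof}
Let $y=f(\x^1,\hat y)$. Moving an agent onto the facility does not change the output, since otherwise she would gain by repeating her old report. So the output is also $y$ on $(0,\dots,0,y)$ and, moving one agent at a time, on $(y,\dots,y,1)$. The ratios on these profiles are $\frac1{1-y}$ and $\frac1y$, and both must be at most $\beta$.
\end{proof}

Call $f$ \emph{continuous} if $f(\cdot,\hat y)$ is continuous for each $\hat y$. This class contains $\alpha$-BIM and every phantom mechanism, however its phantoms depend on $\hat y$. It therefore contains all the mechanisms considered in the optimality proof of~\cite{AGLZ}.

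\begin{theorem}[Optimality among Continuous Mechanisms]\label{thm:cont}
Let $\alpha\in(1,2]$. No deterministic, continuous, strategyproof and $\frac{\alpha}{\alpha-1}$-robust mechanism is $\gamma$-consistent with $\gamma<\alpha$.
\end{theorem}

\begin{proof}
For such a mechanism $f$, put $g(t)=f(\x^t,\tau/2)$. Lemma~\ref{lem:ends} gives $g(1)\ge\tau$. If $g(\tau)<\tau$, then $g(t)=\tau$ for some $t$ by continuity, and the last agent of $\x^\tau$ gains by reporting $t$. Hence $y=g(\tau)\ge\tau$. The prediction $\tau/2$ is correct for $\x^\tau$, and $R(y,\tau)=1+\frac{\tau}{1-y}\ge\frac1{1-\tau}=\alpha$.
\end{proof}

A discontinuous mechanism can do better. It can propose a location near an extreme prediction, provided that each agent may veto it in favor of a safe location.

\begin{mechanism}[$\alpha$-Veto Mechanism, for $\frac43\le\alpha\le2$]\label{m:veto}
If $\frac14\le\hat y\le\frac34$, run $\alpha$-BIM. If $\hat y<\frac14$, let $w=\hat y+\tau-\frac14$; return $w$ if every report is at least as close to $w$ as to $1-\tau$, and return $1-\tau$ otherwise. If $\hat y>\frac34$, use the mirror image of this rule.
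\end{mechanism}

\begin{theorem}[Optimal Deterministic Trade-off]\label{thm:frontier}
Let $\alpha\in(1,2]$. The best consistency of a deterministic, strategyproof and $\frac{\alpha}{\alpha-1}$-robust mechanism is $\max\{1,\frac{3\alpha}2-1\}$. It is attained by an anonymous mechanism.
\end{theorem}

\begin{proof}
The case $\alpha=\frac43$ yields a $1$-consistent, $4$-robust mechanism, which also settles all smaller $\alpha$. So let $\alpha\ge\frac43$, that is, $\frac14\le\tau\le\frac12$, and put
\[
\gamma=\frac{3\alpha}2-1=1+\frac{2(\tau-\frac14)}{1-\tau}.
\]
Mechanism~\ref{m:veto} is anonymous. It is also strategyproof: when $\hat y<\frac14$, an agent who strictly prefers $1-\tau$ obtains it by telling the truth, and any other agent can only change the outcome from $w$ to $1-\tau$. The case $\hat y>\frac34$ is symmetric, and otherwise the reports are ignored.

\textbf{(Consistency).} By symmetry, let $\hat y=\midp(\x)=m\le\frac12$. If $m\ge\tau$, the output $y$ is $m$ and $\rho=1$. If $\frac14\le m<\tau$, then $y=\tau$. If $m<\frac14$, every agent satisfies $x_i\le2m\le\frac m2+\frac38=\frac12(w+1-\tau)$, so $y=w$. In the last two cases $0\le d=y-m\le\tau-\frac14$ and $h+d\le y\le\tau$. Thus~\eqref{eq:main} gives $\rho\le\gamma$.

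\textbf{(Robustness).} Every agent likes the output at least as much as some point of $[\tau,1-\tau]$. So all utilities are at least $\tau$.

\textbf{(Lower bound).} Consider any deterministic, strategyproof and $\frac1\tau$-robust mechanism on $\x^{1/2}$, with the correct prediction $\frac14$. By Lemma~\ref{lem:ends}, the last agent can bring the facility within $\frac12-\tau$ of herself by reporting $1$. The truthful output is therefore at least $\tau$. So $h=\frac14$ and $d\ge\tau-\frac14$, and the equality case of~\eqref{eq:main} gives $\rho\ge\gamma$.
\end{proof}

For $1<\alpha<2$ we have $\max\{1,\frac{3\alpha}2-1\}<\alpha$. Applying Theorem~\ref{thm:frontier} with a slightly larger parameter thus improves strictly on both guarantees of $\alpha$-BIM, contrary to~\cite[Theorem~3.3]{AGLZ}. For $\alpha=2$ that statement is true, by Lemma~\ref{lem:ends}.

\section{Randomized Mechanisms}

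Both mechanisms below commute with the reflection $x\mapsto1-x$. In upper bounds we may therefore assume that $\midp(\x)\le\frac12$.

\subsection{Randomized Mechanisms without Prediction}\label{sec:lrm}

\begin{mechanism}[$(\alpha,p)$-LRM Constant Mechanism~\cite{AGLZ}]\label{m:lrm}
Given $\alpha,p\in[0,\frac12]$, return $\frac12-\alpha$, $\frac12$ and $\frac12+\alpha$ with probabilities $p$, $1-2p$ and $p$, respectively.
\end{mechanism}

\begin{theorem}[{\cite[Theorem~4.3]{AGLZ}}]\label{thm:lrm}
For $\alpha=\frac{\sqrt5}2-1$ and $p=\frac25$, Mechanism~\ref{m:lrm} is anonymous and strategyproof, and its approximation ratio is exactly $1+\frac2{\sqrt5}$. No choice of $(\alpha,p)$ gives a smaller ratio.
\end{theorem}

\begin{proof}
The mechanism ignores $\x$, so only the ratio needs proof.

\textbf{(Approximation ratio).} Let $\varphi=\frac{1+\sqrt5}2$. The lottery puts weights $\frac25,\frac15,\frac25$ on the points $a=2-\varphi$, $\frac12$ and $b=\varphi-1$. By Lemma~\ref{lem:convex}, and because $G(t)$ is the ratio on $\x^t$, the approximation ratio is the largest of $G(a)$, $G(\frac12)$, $G(b)$ and $G(1)$. We evaluate~\eqref{eq:R}, using $\frac1{1-a}=\varphi$ and $\frac1{1-b}=\varphi^2=\varphi+1$:
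\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccc|c}
t & R(a,t) & R(\frac12,t) & R(b,t) & 5\,G(t)\\ \hline
a & \varphi & 5-2\varphi & 2 & 9\\
\frac12 & \frac32\varphi-1 & 2 & \frac12(\varphi+3) & 4\varphi+3\\
b & 2\varphi-2 & 5-2\varphi & \varphi+1 & 4\varphi+3\\
1 & \varphi & 1 & \varphi & 4\varphi+1
\end{array}
\]
The largest entry of the last column is $4\varphi+3=5+2\sqrt5$, as required.

\textbf{(Optimality).} Take any $(\alpha,p)$. If $\alpha=\frac12$, then either $p>0$ and the ratio on $\x^{1/2}$ is infinite, or $p=0$ and the lottery is the one with $\alpha=0$. So assume $s=2\alpha<1$, and put $k=\frac{2ps}{1-s^2}\ge0$. Since $R\ge v$, the ratios on $\x^{1/2}$ and $\x^{1/2+\alpha}$ are at least, respectively,
\begin{align*}
A&=p\,\frac{2-s}{1+s}+(1-2p)\cdot2+p\,\frac{2-s}{1-s}=2-k(1-2s),\\
B&=p\,\frac{2-2s}{1+s}+(1-2p)(2-s)+p\,\frac{2}{1-s}=2-s+ks(3-s).
\end{align*}
If $s\ge\frac12$, then $A\ge2$. Otherwise, average $A$ and $B$ with weights proportional to $s(3-s)$ and $1-2s$, so that $k$ cancels. Writing $z=2+s$, we obtain
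\[
\max\{A,B\}\ge\frac{s(3-s)A+(1-2s)B}{1+s-s^2}
=\frac{2+s}{1+s-s^2}
=\frac1{5-z-5/z}
\ge\frac1{5-2\sqrt5}=1+\frac2{\sqrt5},
\]
where the last inequality is the AM--GM inequality $z+5/z\ge2\sqrt5$.
\end{proof}

The proof also explains the parameters and shows that they are unique. Equality forces $z=\sqrt5$, which means $\alpha=\frac{\sqrt5}2-1$. It then forces $A=B$, which means $k=\frac15$ and $p=\frac25$.

\subsection{Randomized Mechanisms with Prediction}

The same two lemmas apply when the lottery depends on a prediction.

\begin{mechanism}[Bias-Aware Mechanism, BAM~\cite{AGLZ}]\label{m:bam}
Let $c=|\hat y-\frac12|$. Return $\hat y$ with probability $\frac12-c$, and $\frac12$ with probability $\frac12+c$.
\end{mechanism}

\begin{theorem}[{\cite[Theorem~4.5]{AGLZ}}]\label{thm:bam}
BAM is anonymous and strategyproof. On predictions with $c\ge\frac14$, it is $(2-4c^2)$-consistent and $(2+c)$-robust. On predictions with $c<\frac14$, it is $\frac74$-consistent and $\frac94$-robust.
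\end{theorem}

\begin{proof}
Again the mechanism ignores $\x$.

\textbf{(Consistency).} Let $\hat y=\midp(\x)=\frac12-c$. The outcome $\hat y$ has $\rho=1$. For the outcome $\frac12$, apply~\eqref{eq:main} with $d=c$ and $h\le\frac12-c$. This gives $\E\,\rho\le1+(2+4c)\min\{c,\frac12-c\}$, which equals $2-4c^2$ for $c\ge\frac14$ and is at most $\frac74$ otherwise.

\textbf{(Robustness).} We show that $\E\,\rho\le2+c$ for every $c$. If $c=\frac12$, the output is always $\frac12$ and $\rho\le2$. Otherwise Lemma~\ref{lem:convex} leaves $t\in\{\hat y,\frac12,1\}$, and $G(1)=1+2c\le2$. If $\hat y\le\frac12$, then $G(\hat y),G(\frac12)\le2$, because all distances involved are at most $\frac12$. If $\hat y>\frac12$, then $G(\frac12)=(1-c)+(1+2c)=2+c$ and $G(\hat y)=1+(1+2c)(1-c)\le2+c$.
\end{proof}

\section{Conclusion and Discussion}

The approximation ratio of a fixed finite lottery can be computed by placing one agent at an end of the interval and the other at a point of the lottery or at the opposite end. Together with one weighted average, this proves the $1+2/\sqrt5$ theorem. The optimality in that theorem concerns only the LRM family, and our arguments do not determine the best ratio over all randomized strategyproof mechanisms.

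In the deterministic setting, $\alpha$-BIM is optimal among continuous mechanisms, while a veto gives perfect consistency at robustness $4$. It would be interesting to know whether vetoes also improve randomized mechanisms, with or without predictions.

\end{document}
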